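\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\one{{\bf 1}}
\def\s{\sigma}
\def\eps{\epsilon}
\def\dist{{\rm dist}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cF{{\cal F}}
\def\by{{\bf y}}

\begin{document}

\title{Local ground states of the Bethe lattice spin glass with continuous couplings:\\ ultrametricity and Poisson statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the configurations lying within a bounded energy of the ground state
of the Ising spin glass on a random lattice of fixed connectivity $k+1\ge3$.
The couplings have a bounded, everywhere positive density, and no perturbation
is added to the Hamiltonian. We prove that the set of all these configurations
is asymptotically ultrametric. Next we consider the local ground states, defined
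by stability against $\eps N$ spin flips. Along subsequences of sizes, and for
all but countably many $\eps$, their energies converge to a Poisson process of
density $e^{\mu E}$ seen from its lowest point. Given $\mu$, the energies are
independent of the overlaps and of the local responses of the states. This is
the law postulated by M\'ezard and Parisi in the zero temperature cavity method,
and it is obtained with no assumption on the number of steps of replica symmetry
breaking. In general $\mu$ may be random, and it may vanish, in which case there
is a single state. For Gaussian couplings, large connectivity and small $\eps$
we prove that $\mu>0$ almost surely.
\end{abstract}

\maketitle

\section{Introduction}

The zero temperature cavity method of M\'ezard and Parisi \cite{MP03} describes
a spin glass through its local ground states (LGS), the configurations whose
energy cannot be lowered by flipping fewer than $f(N)$ spins. Among its
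hypotheses are the following. For a suitable $f(N)$ there are many LGS near the
ground state energy. They keep their identity when a few sites or links are
added. Their energies form a Poisson process of density $e^{\mu(E-E_{ref})}$,
independent of their cavity fields. In \cite{MP03} these statements are
postulated at the level of one step replica symmetry breaking, and the control
of the LGS is singled out as an obstacle to a mathematical treatment. Franz
and Parisi \cite{FP00} had described the corresponding picture for an arbitrary
ultrametric tree of states.

At positive temperature much is now known. Panchenko \cite{Pan13} proved that the
Ghirlanda--Guerra identities \cite{GG98} imply ultrametricity. The weights of the
pure states then form a Ruelle cascade \cite{Ruelle,Jag}, independent of their
magnetisations \cite{PanHE}. Cascades were also derived from invariance under
random shifts in \cite{RA05,AA09}. Recently Aronow and Lopatto \cite{AL26}
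identified the overlap array of the mixed even $p$-spin models. For diluted
models, the free energy formula of \cite{MP01} has been proved for Poisson
connectivities \cite{OAI,PanMP}, and the hierarchical Ansatz for the spins has been
established after a small perturbation of the Hamiltonian \cite{PanFdS}.

These results concern typical samples from a Gibbs measure, which lie an
extensive energy above the ground state. The hypotheses of \cite{MP03} concern a
window of energies of order one, that is, the opposite order of the limits
$N\to\infty$ and $T\to0$. In this window the point process of states is known
for models of the random energy type \cite{BK09} and for the pure spherical
$p$-spin model \cite{SZ17}. We know of no such result for an Ising spin glass
with pair interactions.

Here we obtain one for the Bethe lattice spin glass, when the couplings have a
bounded and everywhere positive density. We prove that the low lying
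configurations are ultrametric. With $f(N)=\eps N$, for generic $\eps$ and along
subsequences, we prove the persistence of the LGS, the Poisson law with a
possibly random exponent $\mu\ge0$, and the independence of energies and local
responses given $\mu$. We prove that $\mu>0$, so that there are infinitely many
low lying LGS, for Gaussian couplings at large connectivity and small $\eps$.

Two observations make this possible. First, a large lattice cannot be
distinguished from a slightly smaller one to which many weakly coupled sites
have been added. At zero temperature a site with $p$ neighbours contributes the
energy $-|\sum_l J_l\s_{i_l}|$. This contains a $p$-spin interaction whose
relative weight does not decrease when the couplings are made small. The lattice
thus contains its own generic perturbation. Second, a weak site also flips small
droplets, and this effect is of the same order as the one we want to measure.
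If its strength is spread over many scales, however, the droplets contribute a
single unknown term, which can be eliminated.

Sect.~\ref{gener} gives the results and two preliminary estimates.
In sect.~\ref{weak} we add the weak sites and obtain a zero temperature
substitute for the Ghirlanda--Guerra identities. Sect.~\ref{states} deduces
ultrametricity and the Poisson law from it, and sect.~\ref{concl} lists what
remains open. Appendices A and B prove the auxiliary lemmas. Appendix C treats
the Gaussian model at large connectivity.

\section{Generalities}
\label{gener}

\subsection{The model and the results}

The lattice is a uniformly random simple graph on $N$ sites, all of degree
$d=k+1\ge3$, with $dN$ even. The Hamiltonian is
\begin{equation}
H(\s)=-\sum_{\langle ij\rangle}J_{ij}\s_i\s_j .
\end{equation}
{\it Throughout the paper the couplings are independent, with a common density
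which is bounded and strictly positive on the real line.}
We identify $\s$ with $-\s$, and for a link $e=\langle ij\rangle$ we write
$\s_e=\s_i\s_j$. We put
\begin{equation}
R(\s,\tau)=\frac1N\sum_i\s_i\tau_i,\qquad Q=R^2,\qquad \dist=\frac{1-|R|}2 .
\end{equation}
The set of configurations with energy at most $L$ above the minimum is denoted by
$S_L$. An event holds ``with high probability'' if its probability tends to one
as $N\to\infty$.

\begin{theorem}
\label{thU}
For every fixed $L$ and $\delta>0$, with high probability all
$\s^1,\s^2,\s^3\in S_L$ satisfy
\[
Q(\s^1,\s^2)\ge\min\{Q(\s^1,\s^3),Q(\s^2,\s^3)\}-\delta .
\]
\end{theorem}

Let $0<\eps<1/2$. An $\eps$-LGS is a configuration which minimises the energy
among those within distance $\eps$ of it. We list the $\eps$-LGS as
$\s^1,\s^2,\dots$ by increasing energy, and call $0=E_1\le E_2\le\dots$ their
excitation energies. We set $E_\alpha=\infty$ if there are fewer than $\alpha$ of them.

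Fix an integer $q$ and choose sites $i_1,\dots,i_q$ independently at random. For
$\xi\in\{\pm1\}^q$, the cost of imposing $\xi$ inside the state $\alpha$ is
\begin{equation}
e_\alpha(\xi)=\min\{H(\tau)-H(\s^\alpha):\ \dist(\tau,\s^\alpha)\le\eps,\
(\tau_{i_1},\dots,\tau_{i_q})=\pm\xi\}.
\end{equation}
This is the local response which the cavity method parametrises by fields. We
call the numbers $e_\alpha(\xi)$ and $Q(\s^\alpha,\s^\beta)$ the {\it marks} of
the states, and give the marks of missing states the value $0$. All these variables lie
in the compact space $[0,\infty]$, so their joint laws have subsequential limits.

We say that $\eps$ is {\it regular} along a sequence of sizes if, for every $L$,
\begin{equation}
\lim_{\gamma\to0}\limsup_N\ \Prob\big(\exists\,\s,\tau\in S_L:\
|\dist(\s,\tau)-\eps|\le\gamma\big)=0 .
\end{equation}

\begin{theorem}
\label{thP}
Every sequence of sizes has a subsequence along which all but countably many
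$\eps$ are regular. Let $\eps$ be regular along a sequence of sizes.

(a) For every $L$, with high probability the relation $\dist\le\eps$ is an
equivalence on $S_L$. Each class, which we call a valley, contains exactly one
$\eps$-LGS.

(b) In every subsequential limit of the joint law of energies and marks there is
a random variable $\mu\in[0,\infty)$ with the following properties. If $\mu=0$,
then $E_2=\infty$. Conditionally on a value $\mu>0$:
\begin{itemize}
\item $(E_\alpha)_{\alpha\ge1}$ is a Poisson process of density $e^{\mu E}$ on the
real line, ordered and shifted so that its lowest point is $0$;
\item the marks are independent of the energies;
\item the law of the marks is invariant under finite permutations of the states.
\end{itemize}
\end{theorem}

Part (a) gives the one-to-one correspondence assumed in \cite{MP03}. Adding or
removing a few links, or adding a few sites and optimising their spins, changes
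$H$ into $H+W$ with $|W|\le w$, where $w$ is bounded in probability. Let $\s$ be an
$\eps$-LGS of $H$ in $S_L$. Every $\tau$ with $(H+W)(\tau)\le(H+W)(\s)$ lies in
$S_{L+2w}$. Hence the $\eps$-LGS of $H+W$ within distance $\eps$ of $\s$ are exactly the
minimisers of $H+W$ on the valley of $\s$ in $S_{L+2w}$. The same argument applies
with the two Hamiltonians exchanged. Notice also that a path of single flips
between two valleys must leave $S_L$, so the barriers between valleys diverge.

\begin{theorem}
\label{thG}
Let the couplings be standard Gaussian. For every sufficiently large $k$ there is
$\eps_0>0$ such that, in Theorem~\ref{thP}, $\mu>0$ almost surely whenever
$\eps\le\eps_0$.
\end{theorem}

\subsection{Soft sites and samples}

With high probability every set $S$ of at most $N/2$ sites has at least $h|S|$
outgoing links, where $h=h(d)>0$ \cite{Boll}. We condition on this event. In this
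subsection the energy is $K=H+W$, where $W$ is any function of the configuration,
possibly random but independent of the couplings. The sets $S_L$ now refer to $K$.
Constants $C$ never depend on $N$ or $W$.

Let $\cA$ be a set of $r$-tuples of configurations, with $(W,\cA)$ independent of
the couplings. We define
\begin{equation}
M(\cA)=\min_{(\tau^1,\dots,\tau^r)\in\cA}\ \sum_{l=1}^rc_lK(\tau^l),\qquad
c_l=\frac{2^{l-1}}{2^r-1}.
\end{equation}
The weights are unequal in order to remove exact degeneracies. We write $M_0=\min K$.
For a set $A$ of single configurations, the minimiser is denoted by $\s_A$.

Consider the tuples of $\cA$ whose value is at most $M(\cA)+x$. Choose the sign of
each member so that it has $R\ge0$ with the corresponding member of the
minimiser. A site is {\it $x$-soft} if some such tuple differs there from the
minimiser. Let $\beta(x)$ be the fraction of $x$-soft sites.

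\begin{lemma}
\label{soft}
The minimiser is almost surely unique, and $\E\beta(x)\le C_rx$. If $r=1$ and $\Omega$ is
the event that the configurations of $A$ within $x$ of $M(A)$ form a set of
diameter at most $\zeta$, then
\[
\E[\beta(x)^2\one_\Omega]\le C(x^2+\zeta x).
\]
\end{lemma}

A {\it sample} of size $n$ consists of $n$ pairs $(i_t,j_t)$ of independent uniform
sites, independent of $K$. The {\it label} of a configuration is its restriction
to these $2n$ sites, up to a global sign. The {\it cell} $[y]$ is the set of
configurations with label $y$. The estimate
\[
\hat Q(\s,\tau)=\frac1n\sum_{t=1}^n\s_{i_t}\s_{j_t}\tau_{i_t}\tau_{j_t}
\]
depends only on the two labels. We shall use two independent samples, a coarse
one of size $n_0$ and a fine one of size $n$.

\begin{lemma}
\label{sample}
(a) For $L\ge1$, $\ \E\max_{\s,\tau\in S_L}|\hat Q-Q|\le C\sqrt{L/n}$.

(b) The following holds with probability at least $1-C(n_0,n)\theta$. Whenever $\s$
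minimises $K$ on the union of two coarse cells (possibly equal), every $\tau$ in this
union with $K(\tau)\le K(\s)+2\theta$ has the same fine label as $\s$.
\end{lemma}

Both lemmas are proved in Appendix A.

\section{Adding weak sites}
\label{weak}

\subsection{The lattice contains its own perturbation}

Let $p\ge2$ be even. A {\it weak site} of order $p$ is given by independent uniform
sites $i_1,\dots,i_p$, called its neighbours, and by independent numbers
$\omega_1,\dots,\omega_p$, uniform on $[-1,1]$. Its centred energy function is
\begin{equation}
\chi(\s)=\Big|\sum_{l=1}^p\omega_l\s_{i_l}\Big|-\E\Big|\sum_{l=1}^p\omega_l\Big| .
\end{equation}
Both $|\chi|$ and the oscillation of $\chi$ are at most $p$. Let $\hat\chi(I)$,
$I\subset\{1,\dots,p\}$, be the Fourier--Walsh coefficients of $\chi$ as a function of its $p$
arguments. They vanish for odd $|I|$. By the sign symmetry of the $\omega_l$,
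\begin{equation}
\E\chi(\s)=0,\qquad
\E\chi(\s)\chi(\tau)=\kappa_p(Q(\s,\tau)),\qquad
\kappa_p(Q)=\sum_I\E\hat\chi(I)^2\,Q^{|I|/2}.
\end{equation}
The polynomial $\kappa_p$ has degree exactly $p/2$. Indeed for
$\omega=(p-\frac32,1,\dots,1)$ and $\xi\in\{\pm1\}^p$ one has
\[
|\omega\cdot\xi|=\xi_1\,\omega\cdot\xi+\one\{\xi_2=\dots=\xi_p=-\xi_1\}.
\]
The top coefficient of this function is not zero, and by homogeneity and
continuity the same holds for a set of $\omega$ of positive probability. Therefore
$1,\kappa_2,\kappa_4,\dots$ is a basis of the polynomials in $Q$.

Let $\Delta$ be the change of $\chi$ when one argument is flipped. Its law is
symmetric and does not depend on the spins. Parseval's identity gives
\begin{equation}
p\,\E\Delta_+^2=2\sum_I|I|\,\E\hat\chi(I)^2=4\kappa_p'(1).
\label{infl}
\end{equation}

Take a large integer $P$, and put $s=P^8$ and $\eta=P^{-2}$. For each even $p\le P$
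take a Poisson process of strengths $g_j$ with intensity
\begin{equation}
\frac{s}{\log(1/\eta)}\,\frac{dg}{g^3}\qquad\mbox{on }[\eta^2,\eta],
\label{intens}
\end{equation}
and attach to each strength an independent weak site $\chi_j$ of order $p$. With
independent $x_p$, uniform on $[1,2]$, we define
\begin{equation}
V_p=\sum_jg_j\chi_j,\qquad K=H-\sum_{p\le P}x_pV_p .
\label{Kdef}
\end{equation}

\begin{proposition}
\label{self}
There are $P=P_N\to\infty$ and $N'=N-o(N)$ with the following property. The
unperturbed model on $N$ sites can be coupled to the model (\ref{Kdef}) on $N'$ of
these sites so that, with high probability, the minimum of the unperturbed
Hamiltonian over the other $N-N'$ spins equals $K+{\rm const}+o(1)$, uniformly in
the $N'$ spins.
\end{proposition}

The proof uses two operations on the lattice.
\begin{itemize}
\item {\it Resetting.} The couplings of a fixed number of random links are redrawn
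from some other density.
\item {\it Insertion.} Fix a forest whose inner vertices have degree $d$ and are even
in number, in which every component has an inner vertex, and whose leaves are
grouped in ordered pairs. For each pair, delete a random oriented link of the
lattice and identify its two ends with the two leaves. The couplings of the
forest are produced from the deleted couplings and from extra randomness, by any
fixed rule for which their joint law has a density. All sites are then
relabelled at random.
\end{itemize}

\begin{lemma}
\label{insert}
After either operation, the law of the lattice with its couplings is within total
variation distance $o(1)$ of the law of the original model of the same size.
\end{lemma}

This is proved in Appendix B.

{\it Proof of Proposition~\ref{self}.}
First keep $P$ fixed. Choose $\bar n$ such that, with probability at least $1-1/P$,
no order has more than $\bar n$ weak sites. For each even $p\le P$ we insert $\bar n$ combs. A
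comb is a path $a_1,\dots,a_p$ of new sites, with a further new site $w_l$ joined to
each $a_l$.

The site $w_l$ is placed on a random oriented link $(i_l,i_l')$. If the coupling of
that link was $J$, the link $w_li_l'$ receives the coupling $J$, and the link $w_li_l$
receives one uniform on $[|J|+2,|J|+3]$. The links of the path receive couplings
uniform on $[2,3]$. The link $a_lw_l$ receives the coupling $x_pg\omega_l$.

We call a coupling negligible if it is uniform on $[-\nu,\nu]$, with $\nu$ very small.
In the combs which exceed the Poisson number, the links $a_lw_l$ receive negligible
couplings instead. Each comb still lacks $p(k-2)+pk-2(p-1)$ links, an even
number. To supply them we reset random links of the lattice to negligible
values, delete them, and join their ends to the combs by negligible couplings.
We choose $\nu$ so that the absolute values of all negligible couplings add up to
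less than $1/P$.

Ignore these couplings and minimise over the new spins. The strong link forces
$w_l=\s_{i_l}$, which restores the original interaction between $i_l$ and $i'_l$.
Since $\sum_l|x_pg\omega_l|\le1$, all spins of the path are equal, and their best common
value gives the energy $-x_pg|\sum_l\omega_l\s_{i_l}|$. We thus obtain (\ref{Kdef}), up to
a constant and an error $O(1/P)$.

By Lemma~\ref{insert}, the small lattice after resetting and the large lattice
after insertion both have asymptotically the original law. The former is
independent of the weak sites. It remains to let $P$ grow slowly enough with $N$.
$\Box$

Under this coupling, low lying configurations of each model correspond to low lying
configurations of the other, with errors $o(1)$ in energies and distances. The $q$
random sites lie among the $N'$ common sites with high probability. Hence
ultrametricity and regularity pass from one model to the other. For regular
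$\eps$ so do the valleys, their minimal energies and the $e_\alpha(\xi)$. The overlap of two
distinct valleys does not depend on the chosen representatives, up to $o(1)$, by
ultrametricity. It is therefore enough to prove Theorems~\ref{thU} and \ref{thP}
for $K$. We do so below, writing $N$ for $N'$.

We denote by $\E'$ the expectation over the Poisson processes and their weak
sites. It is conditional on $\cF$, which consists of the lattice, its couplings,
the $x_p$ and the samples.

\subsection{The energy of the weak sites}

Put $a_p=\E'V_p(\s^*)/(sx_p)$, where $\s^*$ is the ground state of $K$.

\begin{lemma}
\label{conc}
For fixed $p$ and $L$ one has $a_p\ge0$, $\E a_p\le C_p$, and
\[
\E\max_{\tau\in S_L}\Big|\frac{V_p(\tau)}{sx_p}-a_p\Big|\longrightarrow0 .
\]
\end{lemma}

{\it Proof.} This is the usual convexity argument \cite{GG98}. Regard $f=-\E'M_0$ as a
function of $x_p\in[0,3]$. It is convex, $f'(0)=0$, and $f'(x_p)=sx_pa_p$.

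Let ${\rm Av}$ be the average over $g\in[\eta^2,\eta]$ with $\log g$ uniform. For a bounded
functional $\Phi$ and a set $A$, the Mecke formula \cite{LP} and (\ref{intens}) give
\begin{equation}
\frac{\E'[\Phi\,V_p(\s_A)]}{sx_p}
={\rm Av}\,\frac1u\,\E'\big[\Phi(K-u\chi)\,\chi\big(\s_A(K-u\chi)\big)\big],
\qquad u=x_pg,
\label{mecke}
\end{equation}
where $\chi$ is one more independent weak site of order $p$. The value of $\chi$ on the
old minimiser has mean zero. Its value on the new minimiser is the same unless a
neighbour is $pu$-soft. Taking $\Phi=1$, Lemma~\ref{soft} gives $\E f'\le C_ps$ on $[0,3]$.

By the Poincar\'e inequality for Poisson processes \cite{LP}, the variance of $M_0$
given $\cF$ is at most $9P^3s$. For $\tau\in S_L$ and $0<t<1$ we have
\[
\pm tV_p(\tau)\le L+M_0(x_p)-M_0(x_p\pm t).
\]
Using convexity and averaging over $x_p\in[1,2]$, we find
\[
\E\max_{\tau\in S_L}|V_p(\tau)-f'(x_p)|
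\le\E[f'(x_p+t)-f'(x_p-t)]+\frac{L+C\sqrt{P^3s}}t
\le C_pst+\frac{L+C\sqrt{P^3s}}t .
\]
For $t=s^{-1/4}$ this is $o(s)$. $\Box$

\subsection{Shifting the energy of a group of states}

An {\it observable} is a quantity
\[
\Phi=F\big(M(\cA_1)-M_0,\dots,M(\cA_t)-M_0\big).
\]
Here $F$ is fixed and bounded, with bounded continuous first and second derivatives. The $\cA_a$ are
sets of tuples of fixed lengths, which depend only on $N$ and on the samples. An
empty set has $M=+\infty$. In our applications $F$ is constant near $+\infty$ in the
corresponding variable, which is then simply frozen there.

Fix such a set $A$ of single configurations, the {\it root}, and a function $\phi$ on
$[0,1]$. Consider raising the energy of every $\tau$ by $t\,\phi(Q(\s_A,\tau))$. The derivative
of $M(\cA)$ at $t=0$ is
\begin{equation}
D_\phi M(\cA)=\sum_lc_l\,\phi(Q(\s_A,\tau^l)),
\end{equation}
where $(\tau^l)$ is the minimiser in $\cA$. We define $D_\phi\Phi$ by the chain rule.

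\begin{proposition}
\label{shift}
Let $\phi:[0,1]\to[0,1]$ be smooth and equal to $1$ on $[Q_0,1]$, with $Q_0<1$. There are
$\cF$-measurable variables $\ell_N(\phi)\ge0$, not depending on $A$ or $\Phi$, with the
following property. Suppose that, for some $L$, the observable $\Phi$ vanishes unless
\begin{equation}
M(A)\le M_0+L\quad\mbox{and}\quad Q(\s_A,\tau)\ge Q_0\ \mbox{ for all }\tau\in A\mbox{ with }K(\tau)\le M(A)+1 .
\label{adm}
\end{equation}
Then, in probability,
\begin{equation}
\E'[D_\phi\Phi]+\ell_N(\phi)\,\E'[\Phi]\longrightarrow0 .
\label{main}
\end{equation}
\end{proposition}

In words, raising by $t$ the energy of the group of states around $\s_A$ multiplies
the probability by $e^{\ell t}$, and the rate $\ell$ is the same for all groups.

{\it Proof. Step 1: one weak site.}
Assume first that, in addition, $\Phi$ vanishes unless the configurations of $A$ within $\theta$ of
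$M(A)$ have diameter at most $\zeta$. Here $\theta,\zeta>0$ are fixed. We expand the right side of
(\ref{mecke}). Error terms are measured in $L^1$, and $u\le2\eta\to0$.

Write $\s$ and $\s'$ for the minimisers in $A$ before and after the addition of $-u\chi$. Put
$\delta\Phi=\Phi(K-u\chi)-\Phi(K)$ and $\delta\chi=\chi(\s')-\chi(\s)$. The quantity to be averaged is
\[
\Phi\,\chi(\s)+\delta\Phi\,\chi(\s)+\Phi\,\delta\chi+\delta\Phi\,\delta\chi .
\]
The first term has mean zero. The last is $O(u^2)$, because $|\delta\Phi|\le Cu$ and $\delta\chi\neq0$ has
probability $O(u)$.

For the second term, $M(\cA)$ changes by exactly $-u\sum_lc_l\chi(\tau^l)$ unless a
neighbour is $pu$-soft for $\cA$, and this has probability $O(u)$. In any case it changes
by at most $pu$. Taylor's formula shows that the second term contributes
$-u\,\E'D_{\kappa_p}\Phi+O(u^2)$.

The third term describes the droplets. Let $\lambda_i$ be the smallest $x$ for which the
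site $i$ is $x$-soft for $A$. Let $\Delta_l$ be the change of $\chi(\s)$ when its $l$-th argument is
flipped. If at most one of the $p$ neighbours is $pu$-soft, then almost surely
\[
\delta\chi=\sum_l\Delta_l\,\one\{\lambda_{i_l}\le u\Delta_l\}.
\]
Given $K$, the probability of two soft neighbours is at most $p^2\beta(pu)^2$. By
Lemma~\ref{soft}, the third term therefore contributes
\[
u\,p\,\E_\Delta\big[\Delta_+^2\,b(u\Delta_+)\big]+O(u^2+\zeta u),\qquad
b(x)=\frac{\E'[\Phi\,\beta(x)]}x .
\]
The constant in front of $\zeta u$ depends on $\Phi$ only through $\sup|\Phi|$.

We know nothing about $b$ except that $\E|b(x)|\le C$, uniformly in $x$ and in the $x_p$. This
is enough, because $\log g$ is uniform on a long interval. For $c>0$,
\[
{\rm Av}\,b(cg)={\rm Av}\,b(g)+O\big(|\log c|/\log(1/\eta)\big).
\]
We take $c=x_p\Delta_+$, and note that $\Delta^2\log|\Delta|$ is bounded. With (\ref{infl}) and
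Lemma~\ref{conc} we get
\begin{equation}
\E'[D_{\kappa_p}\Phi]+a_p\E'[\Phi]=4\kappa_p'(1)\,{\rm Av}\,b(g)+O(\zeta)+o(1).
\label{onep}
\end{equation}
The unknown ${\rm Av}\,b(g)$ does not depend on $p$. For a polynomial
$\varphi=t_0+\sum_pt_p\kappa_p$ put $\ell_N(\varphi)=\sum_pt_pa_p$. Constants do not contribute to $D_\varphi\Phi$.
If $\varphi'(1)=0$ the unknown term cancels, and
\begin{equation}
\E'[D_\varphi\Phi]+\ell_N(\varphi)\E'[\Phi]=O(\zeta)+o(1).
\label{poly}
\end{equation}

{\it Step 2: removing the extra assumption.}
From now on $\psi$ is a fixed smooth nondecreasing function, equal to $0$ on
$(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\cA'$ be the set of pairs in $A$ at distance larger than
$\zeta$, and put $\Gamma=M(\cA')-M(A)$. Step 1 applies to $\Phi\,\psi(\Gamma/\theta)$, where $\theta<1/6$.

If $\Gamma\le2\theta$, both members of the minimising pair are within $6\theta$ of $M(A)$. They are
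thus within distance $\beta(6\theta)$ of $\s_A$. This has two consequences. The first is
$\Prob(\Gamma\le2\theta)\le C\theta/\zeta$. The second uses $1-Q\le4\,\dist$: when also $\Phi\ne0$,
\[
|D_\varphi\Gamma|\le4\beta(6\theta)\sup_{[Q_0,1]}|\varphi'| .
\]
Since $\E\beta(6\theta)\le C\theta$, the term $\Phi\,\psi'(\Gamma/\theta)D_\varphi\Gamma/\theta$ has $L^1$ norm at most
$C\sup_{[Q_0,1]}|\varphi'|$, uniformly in $\theta$ and $\zeta$.

Write $\|Y\|_0=\E\min(|Y|,1)$. We let $N\to\infty$, then $\theta\to0$, then $\zeta\to0$. As $\ell_N(\varphi)$
is bounded in $L^1$, we obtain
\begin{equation}
\limsup_N\big\|\E'[D_\varphi\Phi]+\ell_N(\varphi)\E'[\Phi]\big\|_0\le C\sup_{[Q_0,1]}|\varphi'| .
\label{approx}
\end{equation}

{\it Step 3: smooth functions.}
The bound (\ref{approx}) holds in particular for $\Phi=1$, $Q_0=0$ and $A$ the set of all
configurations. It then reads $\limsup_N\|\ell_N(\varphi)\|_0\le C\sup|\varphi'|$.

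Choose polynomials $\varphi_j\to\phi$ in $C^1$, with $\varphi_j'(1)=0$. Put
$\ell_N(\phi)=\ell_N(\varphi_{j_N})$. By linearity, if $j_N\to\infty$ slowly enough, then for every $j$
\[
\limsup_N\|\ell_N(\phi)-\ell_N(\varphi_j)\|_0\le C\sup|\phi'-\varphi_j'| .
\]
Now (\ref{main}) follows from (\ref{approx}) by letting $j\to\infty$.

It remains to find the sign. Take again for $A$ all configurations, and apply
(\ref{poly}) to the observable $\psi(\Gamma/\theta)$. Since $\phi\le\phi(1)$ we have $D_\phi\Gamma\le0$. Hence
$D_{\varphi_j}\Gamma\le4\beta(6\theta)\sup|\phi'-\varphi_j'|$ when $\Gamma\le2\theta$. The same limits as before show that
the negative part of $\ell_N(\varphi_j)$ has $\limsup_N\|\cdot\|_0\le C\sup|\phi'-\varphi'_j|$. So the negative part of
$\ell_N(\phi)$ tends to zero in probability, and we discard it. $\Box$

\section{The organisation of the low lying states}
\label{states}

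\subsection{Ultrametricity}

We follow the strategy of Panchenko \cite{Pan13}: we show that states can be
duplicated, and then compare barycentres. There is no Gibbs measure here, so the
duplication is derived from Proposition~\ref{shift}. If a group of states had no
duplicate, its energy could be raised at no cost in probability, and it would
rarely be found near the ground state.

\begin{lemma}
\label{dup}
Fix $r\ge1$, $L$ and $\delta,\delta'>0$. There is $L'$ such that for large $N$ the following holds
with probability at least $1-\delta'$. For all $\s^1,\dots,\s^r,\s\in S_L$ there are
$\tau,\tau'\in S_{L'}$ such that $Q(\s^i,\tau)$ and $Q(\s^i,\tau')$ are within $\delta$ of $Q(\s^i,\s)$ for every $i$, and
\[
Q(\tau,\tau')\le\max_iQ(\s^i,\s)+\delta .
\]
\end{lemma}

{\it Proof.} Put $\gamma=\delta/10$. For any three configurations,
$|Q(\s,\tau)-Q(\s',\tau)|\le2(1-Q(\s,\s'))$. By Lemma~\ref{sample}(a) we can therefore fix the
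coarse sample size so that, with probability at least $1-\delta'/2$, replacing an
element of $S_L$ by the minimiser of its coarse cell changes all its overlaps by at
most $\gamma$.

Fix coarse labels $z_1,\dots,z_r$ and numbers $Q_1,\dots,Q_r\in[0,1]$ which are multiples of
$\gamma$. Put $c=\max_iQ_i$, and let $\hat\s^i$ be the minimiser of $[z_i]$. Consider the bad event on
which:
\begin{itemize}
\item all $\hat\s^i$ lie in $S_L$, and some $\s\in S_L$ has $|Q(\hat\s^i,\s)-Q_i|\le2\gamma$ for all $i$;
\item no two elements of $S_{L'}$ which satisfy $|Q(\hat\s^i,\cdot)-Q_i|\le4\gamma$ for all $i$ have mutual
overlap $Q\le c+6\gamma$.
\end{itemize}
The number of choices of $(z_i,Q_i)$ is finite and does not depend on $L'$. It is thus enough to
show that $\limsup_N\Prob({\rm bad})\to0$ as $L'\to\infty$. We may assume $c+6\gamma<1$, since
otherwise the event is empty. Write $L'=3(T+L+3)$, with $T\ge2L+2$.

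For fine labels $\by=(y_1,\dots,y_r)$ define
\[
B_i=[z_i]\cap[y_i],\qquad B_i'=[z_i]\setminus[y_i],\qquad
A=\{\tau:\ |\hat Q(y_i,\tau)-Q_i|\le3\gamma\mbox{ for all }i\},
\]
where $\hat Q$ refers to the fine sample. We omit those $\by$ for which $A$ or some $B_i$ is empty.
Let $\cC$ consist of the pairs with $|\hat Q-Q|>\gamma$, together with the pairs in $A\times A$ with
$Q\le c+6\gamma$. Put $u=M(A)-M(B_1)$ and
\[
\Psi_\by=\psi\big(M(\cC)-M(B_1)-T-1\big)\prod_{i=1}^r
\psi\Big(\frac{M(B_i')-M(B_i)}\theta\Big)\Big[1-\psi\big(M(B_i)-M_0-L+1\big)\Big].
\]
If $\Psi_\by\neq0$, then each $y_i$ is the fine label of $\hat\s^i$. Hence $\sum_\by\Psi_\by\le1$.

Choose a smooth $f\ge0$, supported in $[-L-1,T]$, with $f'=1$ on $[-L,L]$ and $f'\ge-C_L/T$
everywhere. Choose $\phi$ equal to $0$ below $c+4\gamma$ and to $1$ above $c+5\gamma$. We apply
Proposition~\ref{shift} to $\Phi=f(u)\Psi_\by$, with root $A$.

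On the closed support of this observable, no two configurations of energy at most
$M(B_1)+T+1$ form a pair of $\cC$. This gives (\ref{adm}). It also gives
$Q(\s_A,\s_{B_i})\le c+4\gamma$, so that $D_\phi M(B_i)=0$. Moreover $D_\phi M(A)=1$, and every other
minimum has a nonnegative derivative. It follows that $D_\phi u=1$ and $D_\phi\Psi_\by\ge0$.
Since $\ell_N\ge0$, eq.~(\ref{main}) gives $\limsup_N\E[f'(u)\Psi_\by]\le0$. Summing over $\by$,
\begin{equation}
\limsup_N\ \sum_\by\E\big[\Psi_\by\,\one\{|u|\le L\}\big]\le C_L/T .
\label{dupbound}
\end{equation}

Now suppose that the bad event occurs, that $|\hat Q-Q|\le\gamma$ on $S_{L'}$, and that the
event of Lemma~\ref{sample}(b) holds. Take for $y_i$ the fine label of $\hat\s^i$. Then $\s\in A$,
so $|u|\le L$. Every pair of $\cC$ has a member outside $S_{L'}$, so
$M(\cC)\ge M_0+L'/3\ge M(B_1)+T+3$. Hence $\Psi_\by=1$. Choosing first $n$ large and then $\theta$
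small, we deduce from (\ref{dupbound}) that $\limsup_N\Prob({\rm bad})\le C_L/T$. $\Box$

{\it Proof of Theorem~\ref{thU}.}
Take three elements of $S_L$, ordered so that $Q_{12}\le Q_{13}\le Q_{23}=c$. We must show that
$Q_{13}-Q_{12}$ is small. Fix $m$ and $\delta$, and apply Lemma~\ref{dup} $2m-2$ times, at increasing
energy levels. Each time we replace one configuration by its two copies. With
probability as close to one as we like, simultaneously for all triples, this
replaces each of $\s^2$ and $\s^3$ by a group of $m$ configurations. Up to errors $2m\delta$, the
overlaps inside a group are at most $c$, the overlaps between the two groups equal
$c$, and the overlaps with $\s^1$ are unchanged.

The overlap $Q$ is the scalar product of the unit vectors $\s\otimes\s/N$. Let $v$ and $v'$ be
the barycentres of the two groups of vectors. Then
$\|v-v'\|^2\le2/m+8m\delta$. Taking the scalar product with $\s^1\otimes\s^1/N$ gives
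\[
Q_{13}-Q_{12}\le\sqrt{2/m+8m\delta}+4m\delta .
\]
We choose $m$ large and then $\delta$ small. $\Box$

\subsection{The valleys}

Let $\gamma>0$. By Lemma~\ref{sample}(a), with probability close to one $S_L$ is covered by a
bounded number of sets of diameter at most $\gamma$. By Theorem~\ref{thU}, a distance
larger than $2\gamma$ is determined up to $o(1)$ by the two sets which contain its ends.

Choose a subsequence along which, for every integer $L$, the set of distances in $S_L$
converges in law in the Hausdorff topology. The limit is then almost surely finite
outside any neighbourhood of $0$. Only countably many numbers can belong to such a
random set with positive probability. All other $\eps$ are regular.

For regular $\eps$, approximate ultrametricity and the absence of distances near $\eps$
make the relation $\dist\le\eps$ transitive on $S_L$ with high probability. An element of $S_L$ is
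then an $\eps$-LGS exactly when it minimises the energy in its class. This proves the
first assertion and part (a) of Theorem~\ref{thP}.

There are no ties between finite energies in the limit. Indeed, when the coarse
cells have diameter less than $\eps$ in $S_L$, an $\eps$-LGS in $S_L$ minimises $K$ on its coarse cell. On
the event of Lemma~\ref{sample}(b), two such states with energies within $2\theta$ would
have the same fine label. For large $n$ this is improbable by Lemma~\ref{sample}(a).

\subsection{The distribution of the energies}

We now prove part (b) of Theorem~\ref{thP}. Fix $r$. We use smooth test functions $f$,
bounded together with their derivatives, of variables $u_1,\dots,u_r$ and of the marks of $r$
states. We require that, for some $L\ge1$:
\begin{itemize}
\item $f$ vanishes unless all $u_i\ge1/L$ and all $|u_i-u_j|\le L$;
\item $f$ is invariant under a common increase of the $u_i$ when they all exceed $L$;
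\item $f$ does not depend on a mark $e_\alpha(\xi)$ when this mark exceeds $L$.
\end{itemize}
Let $[f]$ be the sum, over the $r!$ orderings $\pi$ of the $r$ lowest $\eps$-LGS, of $f$ evaluated
at $u_i=E_{r+1}-E_{\pi(i)}$ and at the correspondingly ordered marks. We set $[f]=0$ if
$E_r=\infty$. This is a continuous function of the energies and marks, including at
infinity.

We first express $[f]$ by observables. Put $Q_\eps=(1-2\eps)^2$ and $T=2L+2$. Let $\cC$ be the set
of triples which contain a pair with $|\hat Q-Q|>\gamma$, or contain a pair with
$|Q-Q_\eps|\le2\gamma$, or in which exactly two of the three overlaps exceed $Q_\eps$. For fine
labels $\by=(y_1,\dots,y_r)$ of nonempty cells, with $\hat Q(y_i,y_j)\le Q_\eps$ for $i\neq j$, let
\[
A_i=\{\tau:\ \hat Q(y_i,\tau)>Q_\eps\},
\]
and let $A_*$ be the complement of $\bigcup_iA_i$. We take $i_1,\dots,i_q$ to be the first sites of the
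fine sample. Let $A_i^\xi$ be the part of $A_i$ where these sites carry $\pm\xi$.

Denote by $f_\by$ the value of $f$ at $u_i=M(A_*)-M(A_i)$, with marks $M(A_i^\xi)-M(A_i)$ and
$\hat Q(y_i,y_j)$. For small $\gamma$ and $\theta$ put
\[
\Phi_\by=f_\by\ \psi\big(M(\cC)-M_0-T\big)\prod_{i=1}^r
\psi\Big(\frac{M(A_i\setminus[y_i])-M([y_i])}\theta\Big).
\]

On the closed support of $\Phi_\by$ the set $S_T$ contains no triple of $\cC$, and the minimiser
of $A_i$ has label $y_i$. Since all $u_i>0$, the ground state lies in some $A_i$, and so
$M(A_i)\le M_0+L$ for all $i$. The sets $A_i\cap S_T$ are therefore the $r$ lowest valleys, in some
order. In particular at most $r!$ values of $\by$ contribute.

Take $A_i$ as root, and let $\phi$ be $0$ below $Q_\eps$ and $1$ above $Q_\eps+\gamma$. Then (\ref{adm}) holds.
On $S_T$, the function $\phi(Q(\s_{A_i},\cdot))$ is the indicator of the $i$-th valley. Hence $D_\phi$
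acts on $f_\by$ as $-\partial/\partial u_i$, and it gives zero on the final product. On the middle factor it
gives a bounded quantity, which vanishes unless $S_{7(T+2)}$ contains a triple of $\cC$.

Suppose conversely that $S_{7(T+2)}$ contains no such triple, that the coarse cells
have diameter less than $\eps$ in $S_T$, and that the event of Lemma~\ref{sample}(b) holds.
Each coarse cell then meets at most one valley. So an $\eps$-LGS in $S_L$ minimises $K$ on
the union of its coarse cell with any other coarse cell meeting its valley, and
the factors $\psi$ equal one for the labels of the $r$ lowest states. Thus
$\sum_\by\Phi_\by=[f]+O(\gamma)$, and the same holds for $\partial f/\partial u_i$.

These conditions hold with probability close to one if we take $\gamma$ small, then $n_0$
and $n$ large, then $\theta$ small, and finally $N$ large. This follows from
Theorem~\ref{thU}, regularity and Lemma~\ref{sample}. We sum (\ref{main}) over $\by$, and let
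the parameters vary slowly with $N$. We obtain variables $\mu_N=\ell_N(\phi)\ge0$, the same for all
$r$, $i$ and all $f$ in a countable dense family, such that
\[
\frac{\E'[\partial f/\partial u_i]-\mu_N\,\E'[f]}{1+\mu_N}\longrightarrow0
\]
in probability. Since $\mu_N$ is $\cF$-measurable, we may multiply by any continuous function
of $\mu_N\in[0,\infty]$ and take expectations. Along a further subsequence $\mu_N$ converges in law
to some $\mu\in[0,\infty]$, jointly with the energies and marks.

On $\{\mu=\infty\}$ we find that $[f]$ has mean zero. For $r=1$ and $f=\psi(\lambda u_1)$, with $\lambda\to\infty$, this
would force $E_2=0$. Ties have been excluded, so $\mu<\infty$. Then
\begin{equation}
\E\big([\partial f/\partial u_i]\,\big|\,\mu\big)=\mu\,\E\big([f]\,\big|\,\mu\big).
\label{final}
\end{equation}

If $\mu=0$, eq.~(\ref{final}) with $r=1$ says that the law of $E_2$ on $(0,\infty)$ is a multiple of
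Lebesgue measure. It must vanish, and so $E_2=\infty$.

Let $\mu>0$. Take $f=f_0(u_2-u_1,\dots,u_r-u_1)\,\psi(u_1/\lambda)$, with $f_0\ge0$ compactly supported
and $\lambda$ large, and sum (\ref{final}) over $i$. The left side is $O(1/\lambda)$. Letting $\lambda\to\infty$, we see that the
event $\{E_r<\infty,\ E_{r+1}=\infty\}$ has probability zero. By induction all $E_\alpha$ are finite.

Finally, order the $r$ lowest states at random. Consider the conditional joint law of
$u\in(0,\infty)^r$ and of their marks. By (\ref{final}), this law multiplied by $e^{\mu\sum_iu_i}$ has
zero derivative in each $u_i$, in the sense of distributions. The $u_i$ are therefore
independent exponential variables of rate $\mu$, independent of the marks. This is
exactly the law of the $r$ lowest points of a Poisson process of density $e^{\mu E}$,
taken in random order and measured from the next point.

The permutation which sorts the $u_i$ is uniform, and independent both of their
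sorted values and of the randomly ordered marks. Hence the marks, listed by
increasing energy, are exchangeable and independent of the energies. As $r$ is
arbitrary, Theorem~\ref{thP} is proved. $\Box$

\section{Conclusion}
\label{concl}

For couplings with a bounded positive density, stability against $\eps N$ flips gives a
notion of LGS for which the Poisson hypothesis of the cavity method holds in
subsequential limits, conditionally on $\mu$. It is not an approximation tied to one
step of replica symmetry breaking. It holds separately at each regular scale
$\eps$, with an exponent which may depend on the scale, and the valleys of different
scales are nested.

Several points remain open. We have not shown that $\mu$ is deterministic or
independent of the subsequence, nor that it is positive at small connectivity.
Two further postulates of \cite{MP03} are not proved here: that $e_\alpha(\xi)$ is additive in
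the spins, and that the fields have the product structure assumed there. We obtain
only their exchangeability and their independence from the energies. The $\pm J$ model
is outside our assumptions. Its energies are integers, so Theorem~\ref{thP} would
have to be reformulated for it.

\section*{Appendix A: Soft sites and samples}

{\it Proof of Lemma~\ref{soft}.}
Call a link $e$ soft if some tuple within $x$ of the minimum has a different pattern
$(\tau_e^1,\dots,\tau^r_e)$ from a given minimiser. For $r=1$ this means that the flexibility of $e$,
in the sense of Newman and Stein \cite{NS}, is small.

Fix all variables except $J_e$. The minimum over the tuples with a given pattern is an
affine function of $J_e$, of slope $-\sum_lc_l\tau^l_e$. These slopes differ by at least
$2/(2^r-1)$. If $e$ is soft, two of these functions are within $x$ of each other. As the
density is bounded, this has probability at most $C_rx$. Taking $x=0$ gives uniqueness,
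because the lattice is connected.

Delete the soft links. If a remaining component has more than $N/2$ sites, none of
its sites is soft, by our choice of signs. Every other component $S$ has at least
$h|S|$ outgoing links, all of them soft. So there are at least $hN\beta(x)/2$ soft links, and
the first bound follows.

For the second bound we count pairs $(e,e')$ of soft links. For each soft $e$ choose a
configuration $\tau(e)\in A$ within $x$ of the minimum which differs from $\s_A$ on $e$. On $\Omega$, it
differs from $\s_A$ on at most $d\zeta N$ links. The pairs for which $e'$ is one of these links
contribute at most $C\zeta xN^2$ on average.

For any other pair, $\s_A$, $\tau(e)$ and $\tau(e')$ have three distinct patterns on $(e,e')$. Fix all
variables except $J_e$ and $J_{e'}$. Three corners of a square are not collinear, so two
independent linear forms in $(J_e,J_{e'})$ must lie within $x$ of given values. This has
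probability at most $Cx^2$. $\Box$

{\it Proof of Lemma~\ref{sample}.}
Put $\pi_t(\tau)=\tau_{i_t}\tau_{j_t}$, and let $\varepsilon_t$ be independent random signs. Add the terms
$-u\varepsilon_t\pi_t$ to $K$ one at a time. On the current minimiser the new term has mean
zero. Minimising again gains at most $2u$, and gains nothing unless $i_t$ or $j_t$ is $2u$-soft.
By Lemma~\ref{soft}, each step lowers the expected minimum by at most $Cu^2$. Hence
\[
\E\max_{\tau\in S_L}\sum_t\varepsilon_t\pi_t(\tau)\le\frac Lu+Cnu\le C'\sqrt{Ln}
\]
for $u=\sqrt{L/n}$. Now $\pi_t(\s)\pi_t(\tau)=|\pi_t(\s)+\pi_t(\tau)|-1$, and $S_L$ is independent of the
sample. The symmetrisation and contraction inequalities \cite{LT} give part (a).

For part (b), apply Lemma~\ref{soft} to each union of two coarse cells. The
probability that one of the $2n$ fine sites is $2\theta$-soft for one of these unions is at
most $Cn2^{4n_0}\theta$. $\Box$

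\section*{Appendix B: Inserting a forest}

We prove Lemma~\ref{insert}. With probability $1-O(1/N)$ the deleted links form an
induced matching, and we condition on this. The new lattice is then simple, and it
carries a distinguished induced copy of the labelled forest.

The operation can be undone from any such copy. Every pair made of a lattice and a
copy thus arises in the same number of ways, and this pair is uniformly
distributed. Outside the copy the couplings have their original law. On the copy
they are independent of the rest, with some density $w$ relative to the original
product law. Here we use the positivity of the density of the couplings.

Forget the copy. The law of the new lattice with its couplings has density $Y/\E Y$
relative to the original model, where
\[
Y=\sum_{\rm copies}w(\mbox{couplings of the copy}).
\]
Let $a$ be the number of components of the forest. The number of its locally injective
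maps into a lattice of degree $d$ is exactly $cN^a$, for a constant $c$. The expected number
of cycles of any fixed length is bounded, so with high probability all but $o(N^a)$ of
these maps are induced copies. Each copy shares a link with only $O(N^{a-1})$ others.

For bounded $w$, the variance of $Y/(cN^a)$ given the graph is therefore $O(1/N)$. A general
$w$ can be truncated with a small error in $L^1$. Hence $Y/(cN^a)\to1$ in $L^1$, which is the
claim. For resetting, the density is the average of $w$ over tuples of distinct links,
and the same argument applies. $\Box$

\section*{Appendix C: The Gaussian model at large connectivity}

We prove Theorem~\ref{thG}. The constants $c,C$ are now absolute. For a configuration
$\s$ put $G_{ij}=J_{ij}\s_i\s_j$ on the links, $G_{ij}=0$ elsewhere, and $f_i(\s)=\sum_jG_{ij}$. We fix a small
$x>0$, and then take $d$ large. Let $n_x$ be the number of sites with $f_i\le2x\sqrt d$ in the ground
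state. We first bound $n_x$ from above, by a version of the classical stability
argument for the distribution of local fields \cite{PP}. We then show that a single
valley would make $n_x$ too large.

{\it Upper bound: $n_x\le x^{3/2}N$ with high probability.}
Put $\rho=x^{3/2}$. With high probability the nontrivial adjacency eigenvalues of the
lattice are at most $2\sqrt d$ in modulus \cite{Fried}. For large $d$, every set $B$ of $\lceil\rho N\rceil$ sites
then spans at most $\rho^2dN$ links, and three quarters of its sites have at least $\rho d/2$
neighbours in $B$. Two further properties hold with high probability for all such
$B$ and all $\s$.
\begin{itemize}
\item For $z\in[0,1]^B$, $\ |z\cdot Gz|\le C|B|\sqrt{\rho d\log(1/\rho)}$. By multilinearity it is enough to take
$z\in\{0,1\}^B$. We then use the Gaussian tail bound and a union bound over
$e^{C\rho N\log(1/\rho)}$ signed sets.
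\item Half of the sites of $B$ have at least $\rho d/20$ links into $B$ with $|J|\ge1$. For a given $B$
and a given set of $|B|/4$ offending sites of degree at least $\rho d/2$ in $B$, the binomial tail
bound gives probability $e^{-c\rho^2dN}$. There are at most $4^N$ choices.
\end{itemize}

Suppose that $f_i\le2x\sqrt d$ on such a set $B$, in the ground state. Let $z_i$, $i\in B$, be
independent Bernoulli variables of mean $t$. For $j\in B$ put $z'_j=t\,\one\{(Gz)_j>0\}$.
Symmetrisation and Khintchine's inequality give $\E|(Gz)_j|\ge c\sqrt{t\rho d}$ for half of the
sites $j$, once $t\rho d\ge1$. Writing $a_+=(|a|+a)/2$, we get
\[
\E\,(z+z')\cdot G(z+z')\ge|B|\Big(ct^{3/2}\sqrt{\rho d}-Ct^2\sqrt{\rho d\log(1/\rho)}\Big).
\]
On the other hand, a ground state satisfies $w\cdot Gw\le\sum_if_iw_i$ for $w\in\{0,1\}^B$, and hence
for $w\in[0,1]^B$. With $w=(z+z')/2$, the left side above is at most $8xt\sqrt d\,|B|$. Take for $t$ a
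small multiple of $1/\log(1/\rho)$. We obtain $x\ge c\sqrt{\rho/\log(1/\rho)}$, which is false for small $x$.

{\it Lower bound when there is one valley.}
By the usual first moment count, there is $\eps_0=\eps_0(d)>0$ such that with high
probability every set $S$ of at most $\eps_0N$ sites spans at most $2|S|$ links. We condition on
this event. Take $K=H$, let $\cA$ be the set of pairs at distance larger than $\eps_0$, and put
\[
\Phi=\psi\big((M(\cA)-M_0)/T\big).
\]
This function is $C/T$-Lipschitz in each coupling. Below, ``err'' stands for
quantities bounded by $C_dN/T+o(N)$.

For configurations $\s\ne\tau$, let $D$ be the set of links on which they differ. Define a measure on
triples $(J,\s,\tau)$ by
\[
\Lambda=\delta\Big(\sum_{e\in D}J_e\s_e\Big)\,\one\{\s\mbox{ and }\tau\mbox{ are ground states}\}\,\Prob(dJ).
\]
Let $J_e^*$ be the value of $J_e$ at which the ground state changes on $e$, and let $\varrho$ be the
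Gaussian density. Integration over $J_e$ gives, for any function $F$ of the couplings,
\begin{equation}
\Lambda[F\,\one\{e\in D\}]=2\,\E\big[\varrho(J_e^*)\,F|_{J_e=J_e^*}\big].
\label{palm}
\end{equation}
By Gaussian integration by parts, the ground state satisfies
\[
\E[\Phi J_e\s_e]=\E[\s_e\,\partial\Phi/\partial J_e]+\Lambda[\Phi\,\one\{e\in D\}].
\]
Its energy is below $-c\sqrt d\,N$ with high probability. To see this, choose the spins
greedily in any order: a third of the sites have at least $d/4$ earlier neighbours.
Summing over $e$,
\[
\Lambda[\Phi\,|D|]\ge c\sqrt d\,N\,\E\Phi-{\rm err}.
\]

When $\Phi\ne0$, the set $S$ of sites flipped between $\s$ and $\tau$ has at most $\eps_0N$ elements. At
least half of them, hence at least $|D|/(2d)$, have at most $8$ neighbours in $S$. Call such a
site good if all its couplings are at most $x\sqrt d/16$ in modulus. If it is not good, it has
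a link in $D$ and a different link with a large coupling. By (\ref{palm}) and the law of
large numbers, these sites contribute at most
\[
d^2\,\Prob(|J|>x\sqrt d/16)\,N\,\E\Phi+{\rm err}.
\]
For large $d$ we are left with
\begin{equation}
\Lambda[\Phi\cdot\#\{\mbox{good sites}\}]\ge\frac{cN}{\sqrt d}\,\E\Phi-{\rm err}.
\label{good}
\end{equation}
A good site has $0\le f_i(\s)\le f_i(\s)+f_i(\tau)=2\sum_{j\in S}G_{ij}\le x\sqrt d$.

For a good site $i$, add $t\s_i\s_j$ to all the couplings $J_{ij}$ at $i$, with $0<t<x/\sqrt d$. Then $\s$
remains a ground state, and $f_i\le2x\sqrt d$. The Gaussian weight is multiplied by at least
$e^{-2x^2}$, and $\Phi$ changes by at most $C_d/T$.

For fixed $\s$ and $i$, the map from $(J,\tau,t)$ to the new couplings is almost everywhere
injective. Indeed one recovers $J$ by moving back until $\s$ ceases to be a ground
state. Its Jacobian is the number of links of $D$ at $i$, which is at least $d-8$.
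Integrating (\ref{good}) over $t$ gives
\[
\E[\Phi\,n_x]\ge cxN\,\E\Phi-{\rm err}.
\]

For small $x$ we have $cx>x^{3/2}$. The two bounds together give
$\limsup_N\E\Phi\le C_{d}/T$. Thus, with probability at least $1-C_d/T-o(1)$, the set $S_{6T}$ contains
two configurations at distance larger than $\eps_0$. For regular $\eps\le\eps_0$ they lie in different
valleys. Letting $T\to\infty$ shows that $E_2<\infty$ almost surely in the limit, and so $\mu>0$. $\Box$

\begin{thebibliography}{99}
\bibitem{MP03} M. M\'ezard and G. Parisi, {\it The cavity method at zero temperature}, J. Stat. Phys. {\bf 111}, 1 (2003).
\bibitem{FP00} S. Franz and G. Parisi, {\it Non trivial overlap distributions at zero temperature}, cond-mat/0006188.
\bibitem{Pan13} D. Panchenko, {\it The Parisi ultrametricity conjecture}, Ann. Math. {\bf 177}, 383 (2013).
\bibitem{GG98} S. Ghirlanda and F. Guerra, J. Phys. A {\bf 31}, 9149 (1998).
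\bibitem{Ruelle} D. Ruelle, Commun. Math. Phys. {\bf 108}, 225 (1987).
\bibitem{Jag} A. Jagannath, {\it Approximate ultrametricity for random measures and applications to spin glasses}, arXiv:1412.7076.
\bibitem{PanHE} D. Panchenko, {\it Hierarchical exchangeability of pure states in mean field spin glass models}, arXiv:1307.2207.
\bibitem{RA05} A. Ruzmaikina and M. Aizenman, Ann. Probab. {\bf 33}, 82 (2005).
\bibitem{AA09} L.-P. Arguin and M. Aizenman, Ann. Probab. {\bf 37}, 1080 (2009).
\bibitem{AL26} P. M. Aronow and P. Lopatto, {\it Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.
\bibitem{MP01} M. M\'ezard and G. Parisi, Eur. Phys. J. B {\bf 20}, 217 (2001).
\bibitem{OAI} OpenAI, {\it The M\'ezard--Parisi formula for diluted spin glasses}, preprint (2026), github.com/openai/math.
\bibitem{PanMP} D. Panchenko, {\it The M\'ezard--Parisi formula}, arXiv:2610.39545.
\bibitem{PanFdS} D. Panchenko, {\it The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities}, arXiv:2612.20232.
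\bibitem{BK09} E. Bolthausen and N. Kistler, {\it On a nonhierarchical version of the Generalized Random Energy Model. II. Ultrametricity}, arXiv:0802.3436, and references therein.
\bibitem{SZ17} E. Subag and O. Zeitouni, Probab. Theory Relat. Fields {\bf 168}, 773 (2017).
\bibitem{Boll} B. Bollob\'as, {\it The isoperimetric number of random regular graphs}, Eur. J. Combin. {\bf 9}, 241 (1988).
\bibitem{LP} G. Last and M. Penrose, {\it Lectures on the Poisson Process} (Cambridge University Press, 2017).
\bibitem{NS} C. M. Newman and D. L. Stein, Commun. Math. Phys. {\bf 224}, 205 (2001).
\bibitem{LT} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces} (Springer, 1991).
\bibitem{PP} R. G. Palmer and C. M. Pond, J. Phys. F {\bf 9}, 1451 (1979).
\bibitem{Fried} J. Friedman, {\it A proof of Alon's second eigenvalue conjecture and related problems}, Mem. Amer. Math. Soc. {\bf 195}, no. 910 (2008).
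\end{thebibliography}

\end{document}
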